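# Local Decoding in Dual Decomposition: A Short Proof

Claude

*Autonomous unpublished manuscript*

Coordinate descent algorithms for MAP inference return an assignment by maximizing each node's belief separately. Sontag, Globerson, and Jaakkola studied this rule when the linear programming relaxation has a unique, integral solution. They proved that it succeeds at every fixed point for binary pairwise models and for trees, but can fail in other models even at a dual optimum. We give a short proof of their theorem that uses no outside results. Both guarantees come from one averaging argument. The failure is shown by a model with one ternary and three binary variables, whose analysis is the equation $p=q=p+q$. We also show that no smaller example exists.

## 1 Introduction

Dual decomposition bounds the value of the most probable (MAP) assignment of a graphical model by a sum of small maximizations. Algorithms such as max-sum diffusion (Werner, 2007) and MPLP (Globerson and Jaakkola, 2008) lower this bound by local updates. An assignment must then be read from the dual variables, and ties at the nodes can prevent this.

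Sontag et al. (2011) ask whether ties can survive when the linear programming (LP) relaxation itself has an unambiguous answer. Their main decoding result, theorem 8.5, has three parts with three separate proofs. The binary case invokes a proposition of Globerson and Jaakkola (2008). The tree case uses an auxiliary model, complementary slackness, and a consistency property of fixed points that is checked for one of the algorithms. The counterexample has four variables with four states each, and is analyzed by following marginals around the graph.

We prove all three parts, for all four of their algorithms, directly from the updates. Several of the ideas are known. Half-integral solutions for binary models were built from fixed points by Kolmogorov and Wainwright (2005). Closest to our argument is the work of Ruozzi and Tatikonda (2013), who treat binary models through two-fold graph covers. The lists in our lemma 3 are assignments on a cover, and averaging them is the idea of Vontobel and Koetter (2005). Lemma 2 is a form of the arc consistency of fixed points (Werner, 2007; Weiss et al., 2007). Extending an arc consistent state over a tree is classical (Freuder, 1982), and Sontag et al. do the same. Finally, their example also forces a probability to equal twice itself, and Průša and Werner (2013) encode sums and equalities of marginals in general. To our knowledge, the example given here and its minimality are new.

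Section 2 describes the relaxation and the algorithms. Section 3 states and proves the theorem, and section 4 compares the proof with earlier ones. The appendix rearranges the updates and shows that the example is smallest.

## 2 Dual Decomposition and Coordinate Descent

### 2.1 The Relaxation and Its Dual

Consider a pairwise model on a finite simple graph $(V,E)$. Each variable $x_i$ has finitely many states, and the potentials $\theta_i(x_i)$ and $\theta_{ij}(x_i,x_j)$ are real.¹ A point $\mu$ of the local polytope $M_L$ consists of distributions $\mu_i$ on the nodes and $\mu_{ij}$ on the edges, where $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. The LP relaxation maximizes

$$\theta\cdot\mu=\sum_{i}\mathbb E_{\mu_i}[\theta_i]+\sum_{ij}\mathbb E_{\mu_{ij}}[\theta_{ij}]$$

over $M_L$. We identify an assignment with the corresponding point masses.

Each edge $ij$ sends a real message $\delta_{ji}(x_i)$ to $i$ and a real message $\delta_{ij}(x_j)$ to $j$. Omitting arguments, the *beliefs* are

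$$b_i=\theta_i+\sum_{j\in N(i)}\delta_{ji},\qquad b_{ij}=\theta_{ij}-\delta_{ji}-\delta_{ij},$$

where $N(i)$ is the set of neighbors of $i$. We call $\delta$ *locally decodable to* $\boldsymbol x$ if $x_i$ is the only maximizer of $b_i$, for every $i$.

For $\mu\in M_L$ the messages cancel in expectation, so

$$\theta\cdot\mu=\sum_i\mathbb E_{\mu_i}[b_i]+\sum_{ij}\mathbb E_{\mu_{ij}}[b_{ij}]\;\le\;\sum_i\max b_i+\sum_{ij}\max b_{ij}=:L(\delta).\tag{1}$$

The dual problem is to minimize $L(\delta)$. Eq. 1 is the only fact about duality that we need.

¹ *Edge potentials may also take the value $-\infty$, with $0\cdot(-\infty)=0$. Such entries never attain the maximum in Eq. 2, and the proofs are unaffected.*

### 2.2 Fixed Points of the Updates

Let $\delta_i^{-j}=b_i-\delta_{ji}$ and $N_i=|N(i)|$, and define

$$\gamma_{ji}=\max_{x_j}\big[\theta_{ij}+\delta_j^{-i}\big],\qquad \gamma_i=\theta_i+\sum_{j\in N(i)}\gamma_{ji}.$$

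The four algorithms of Sontag et al. (2011, Eqs. 8.17–8.21) use the following updates.

- Max-sum diffusion (MSD):
$$\delta_{ji}\leftarrow-\tfrac12\delta_i^{-j}+\tfrac12\max_{x_j}\big[\theta_{ij}-\delta_{ij}\big].$$
- MPLP ($\alpha=\frac12$) and MSD++ ($\alpha=\frac13$), at both ends of an edge together:
$$\delta_{ji}\leftarrow-(1-\alpha)\,\delta_i^{-j}+\alpha\,\gamma_{ji}.$$
- The star update at $i$, for all $j\in N(i)$ together:
$$\delta_{ji}\leftarrow\gamma_{ji}-\frac{\gamma_i}{1+N_i},\qquad \delta_{ij}\leftarrow-\tfrac12\delta_j^{-i}+\tfrac12\max_{x_i}\Big[\theta_{ij}+\frac{2\gamma_i}{1+N_i}-\gamma_{ji}\Big].$$

A *fixed point* of an algorithm is a $\delta$ that none of its updates changes. Replacing the arrows by equalities and rearranging (see appendix A.1) gives, at both ends of every edge,

$$b_i(x_i)=\alpha\max_{x_j}h_{ij}(x_i,x_j).\tag{2}$$

For MSD, $h_{ij}=b_{ij}$ and $\alpha=1$. For the other algorithms $h_{ij}=b_i+b_j+b_{ij}$, with $\alpha=\frac12$ for MPLP and the star update, and $\alpha=\frac13$ for MSD++.

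## 3 Decoding from a Fixed Point

**Theorem 1** (Sontag et al., 2011, theorem 8.5). *The following statements hold for each of the four algorithms, among pairwise models whose LP relaxation has an assignment $\boldsymbol x^*$ as its only solution.*

1. *If all variables are binary, every fixed point is locally decodable to $\boldsymbol x^*$.*
2. *If the graph is a tree, every fixed point is locally decodable to $\boldsymbol x^*$.*
3. *Some such model, non-binary and with cycles, has a fixed point that minimizes $L$ and is not locally decodable.*

### 3.1 Partners and Lists

Fix such a model and a fixed point $\delta$, and let $A_i$ be the set of maximizers of $b_i$. For parts 1 and 2 we must show that $A_i=\{x_i^*\}$. Call states $x_i$ and $x_j$ of adjacent nodes *partners* if $(x_i,x_j)$ maximizes $h_{ij}$.

**Lemma 2.** *On each edge $ij$, a state of $i$ has a partner if and only if it lies in $A_i$, and likewise for $j$. Every pair of partners maximizes $b_{ij}$.*

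*Proof.* Let $M=\max h_{ij}$. By Eq. 2, the maximum of $b_i$ is $\alpha M$, and it is attained exactly at the states that have a partner. The same holds for $b_j$.

For MSD the last claim is the definition of partners. In the other cases $\alpha\le\frac12$, and Eq. 2 gives $b_i,b_j\ge\alpha h_{ij}$. Hence

$$b_{ij}=h_{ij}-b_i-b_j\le(1-2\alpha)M,$$

with equality for partners. □

The next lemma is the only step that uses the uniqueness of the LP solution.

**Lemma 3.** *Give each node $i$ a list of $k\geq 1$ states from $A_i$, with repetitions allowed. Suppose that on every edge the two lists can be matched one-to-one into pairs of partners. Then every entry in the list of $i$ equals $x_i^*$.*

*Proof.* Let $\mu_i$ put mass $1/k$ on each entry of the list of $i$, and let $\mu_{ij}$ put mass $1/k$ on each matched pair. Then $\mu\in M_L$. By lemma 2 all of this mass lies on maximizers of the beliefs, so Eq. 1 holds with equality. Thus $\mu$ solves the LP, and must be $\boldsymbol x^*$. □

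### 3.2 Binary Models and Trees

The two guarantees are the cases $k=2$ and $k=1$.

*Proof of theorem 1, part 1.* At each node, list the two elements of $A_i$, or its single element twice. For an edge, form the $2\times2$ table indexed by the two lists and mark the pairs of partners. By lemma 2, every row and column contains a mark. Some diagonal is then fully marked, since one unmarked cell from each diagonal would make up a whole row or column. This diagonal matches the lists, and lemma 3 gives $A_i=\{x_i^*\}$. □

*Proof of theorem 1, part 2.* Take any node $r$ and any $a\in A_r$. Root the tree at $r$, give $r$ the state $a$, and give each child a partner of its parent's state. By lemma 2 this is always possible, and the state given to $i$ lies in $A_i$. Lemma 3 with $k=1$ gives $a=x_r^*$. □

### 3.3 When Does Local Decoding Fail?

*Proof of theorem 1, part 3.* Take variables $z\in\{0,1,2\}$ and $y_1,y_2,y_3\in\{0,1\}$, with one edge for each of the conditions

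$$y_1=1[z=1],\qquad y_2=1[z=2],\qquad y_3=1[z\ne0],\qquad y_1=y_2,\qquad y_2=y_3.\tag{3}$$

An edge potential is $0$ where its condition holds and $-1$ elsewhere. The node potentials are zero.

The all-zero assignment satisfies Eq. 3, so the LP optimum is $0$. In any LP solution, each edge therefore satisfies its condition with probability one. Put $p=\mu_z(1)$ and $q=\mu_z(2)$. The first three conditions say that $y_1,y_2,y_3$ equal $1$ with probabilities $p$, $q$, and $p+q$. The last two then give

$$p=q=p+q.$$

Hence $p=q=0$, and the all-zero assignment is the only LP solution.

Now take $\delta=0$. It has $L(\delta)=0$, so it is dual optimal by Eq. 1. Every row and column of every edge potential has maximum $0$, so all the updates in section 2.2 return $0$, and $\delta$ is a fixed point. But every $b_i$ is identically zero, so every node is tied. □

This model has two independent cycles, and both are needed. Sontag et al. (2011) remark, without proof, that their result for trees extends to a single cycle. In appendix A.2 we derive this from lemma 3. It plays no role in the proof of theorem 1.

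**Theorem 4.** *Part 2 of theorem 1 holds whenever each connected component has at most one cycle. Consequently, if every variable has at least two states, any example for part 3 has at least four nodes, five edges, and nine states in total. The model in Eq. 3 attains all three bounds.*

## 4 Discussion

For parts 1 and 2, the gain is a shorter route through known ideas. Defining partners by the single table $h_{ij}$ treats the four algorithms together. It also shows that a partner maximizes its own node belief. The tree argument needs this fact, and the max-consistency property as stated by Sontag et al. (2011) leaves it out. Listing a lone maximizer twice replaces the four edge cases of Kolmogorov and Wainwright (2005, theorem 4) with one observation about a $2\times2$ table. We need no auxiliary model, no lifting of the objective to a cover, and no strong duality.

For part 3, the example has nine states in place of sixteen, and its potentials fit on one line. One equation replaces the chains of marginal identities around the graph. By theorem 4, the numbers of nodes, edges, and states cannot be reduced further.

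## Appendix: Technical Details

### A.1 Derivation of the Fixed Point Equation

At a fixed point, each update in section 2.2 is an equality. For MSD, double it and add $\delta_i^{-j}-\delta_{ji}$ to both sides. This gives $b_i=\max_{x_j}b_{ij}$.

For the other algorithms $h_{ij}=\theta_{ij}+\delta_i^{-j}+\delta_j^{-i}$, so Eq. 2 reads

$$b_i=\alpha\,(\delta_i^{-j}+\gamma_{ji}).\tag{4}$$

For MPLP and MSD++, this is the update with $\delta_i^{-j}$ added to both sides.

For the star update at $i$, sum the first equality over $j\in N(i)$ and add $\theta_i$, which gives $b_i=\gamma_i/(1+N_i)$. The first equality thus says $\gamma_{ji}=\delta_{ji}+b_i$. Adding $\delta_i^{-j}$ gives Eq. 4 with $\alpha=\frac12$. The star update at $j$ gives the equation at the other end of the edge.

### A.2 Proof of the Single-Cycle Result

*Proof of theorem 4.* The LP and the updates split over connected components. We may therefore assume that the graph is connected and has exactly one cycle, with nodes $1,\ldots,\ell$ in order.

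A *lap* from $a$ to $a'$ is a sequence of states $a=a_1,a_2,\ldots,a_\ell,a'$ at the nodes $1,2,\ldots,\ell,1$ in which consecutive states are partners. By lemma 2, both ends of a lap lie in $A_1$, and every state of $A_1$ begins some lap and ends some lap.

Consider a closed walk made of $k\ge1$ laps. It visits each cycle node $k$ times, which gives that node a list, and its steps match the lists along each cycle edge. Extend the lists to the attached trees by choosing partners entry by entry. By lemma 3, the walk uses only states of $\boldsymbol x^*$.

Now take any $a\in A_1$ and follow laps forward until a state of node $1$ repeats. That state lies on a closed walk, so it is $x_1^*$. Following laps backward from $a$ reaches $x_1^*$ for the same reason. Thus $a$ itself lies on a closed walk, and $a=x_1^*$. Since node $1$ was arbitrary, $A_i=\{x_i^*\}$ at every cycle node.

For any other node $r$ and any $a\in A_r$, delete one cycle edge and propagate $a$ over the remaining tree, as in part 2. Each end of the deleted edge receives its only maximizer, and these two states are partners by lemma 2. Lemma 3 gives $a=x_r^*$.

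An example for part 3 must therefore have a component with more edges than nodes. In a simple graph this requires at least four nodes and five edges. By part 1, some variable has at least three states, so there are at least $3+2+2+2=9$ states in total. □

## References

E. C. Freuder. A sufficient condition for backtrack-free search. *Journal of the ACM*, 29(1):24–32, 1982.

A. Globerson and T. Jaakkola. Fixing max-product: Convergent message passing algorithms for MAP LP-relaxations. In *Advances in Neural Information Processing Systems 20*, pages 553–560, 2008.

V. Kolmogorov and M. Wainwright. On the optimality of tree-reweighted max-product message-passing. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, pages 316–323, 2005.

D. Průša and T. Werner. Universality of the local marginal polytope. In *Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition*, pages 1738–1743, 2013.

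N. Ruozzi and S. Tatikonda. Message-passing algorithms: Reparameterizations and splittings. *IEEE Transactions on Information Theory*, 59(9), 2013. arXiv:1002.3239.

D. Sontag, A. Globerson, and T. Jaakkola. Introduction to dual decomposition for inference. In S. Sra, S. Nowozin, and S. J. Wright, editors, *Optimization for Machine Learning*, chapter 8. MIT Press, 2011.

P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078, 2005.

Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence*, pages 416–425, 2007.

T. Werner. A linear programming approach to max-sum problem: A review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(7):1165–1179, 2007.
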